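# Target Identification without Subspace Identification for Multi-Source Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent-variable guarantees for multi-source domain adaptation (MSDA) first recover the changing latent variables, which takes more observed distributions than there are such variables. We show that this step can be skipped. We study the generation process of Li et al., which has unknown nonlinear mixing, target shift and nonparametric conditional shift. In every latent dimension, **two generic source domains suffice**. Each model that fits the data with the fewest changing variables has the true target label distribution. It also has the true joint law of the target posterior and the observable likelihood ratios. This determines the target Bayes risk and a classifier that is minimax over measurable mixing functions, even where subspace identification is impossible. Under an overlap condition one source suffices, and we characterize exactly the invariant distributions that guarantee this. For generic Gaussian invariant variables, a convex program estimates the target label distribution at a polynomial rate.

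## 1 Introduction

In MSDA, a learner sees labeled data from $M$ source domains and unlabeled data from a target domain $\mathcal T$. Write $x,y,u$ for the features, label and domain. At the population level, the learner knows $p_{x,y|u}$ for $u=1,\dots,M$ and $p_{x|\mathcal T}$, and wants $p_{x,y|\mathcal T}$.

Every labeling of the target is compatible with these data unless the shift is constrained. Covariate shift fixes $p_{y|x}$, and target shift fixes $p_{x|y}$ [4, 5]. The minimal change principle lets both $p_y$ and $p_{x|y}$ move, but prefers the explanation with the least change. In its latent form, $x$ is an unknown invertible function of $n_s$ changing and $n_c$ invariant variables, with $n_s$ as small as possible. Appendix D reviews related work.

The guarantees available for this principle leave three gaps. First, their data requirements grow with the dimension. Kong et al. [2] need $2n_s+1$ domains. Li et al. [1] need $n_s+1$ domains, or correspondingly many domain–label pairs. Ng et al. [3] treat a more general graph and need more than $2(n_s+n_c)$ domains. Second, they do not identify the target label distribution under nonparametric change. It is held fixed in [2], and [3] confines the change to a finite-dimensional family. In [1] it is estimated by black box shift estimation (BBSE) [4], whose premise of a fixed $p_{x|y}$ is violated by the generation process. Third, they restrict the dependence among the latent variables.

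We close these gaps for the process of [1] by working with likelihood ratios in place of latent coordinates. The source logit is the sum of a changing term and an independent invariant term. The target density ratio is linear in the source likelihood ratios, with random coefficients. We identify the law of these coefficients without separating the two terms. This yields identification from two generic sources in any dimension (Theorems 1 and 2), an exact criterion under overlap (Theorem 3), and an estimator (Theorem 4). Genericity is required only of the sources, so the target may be chosen adversarially.

## 2 The Data Generation Process and the Target Joint Distribution

### 2.1 Data Generation Process

Let $y\in\{0,\dots,d\}$, with $C=d+1\ge2$ classes. As in [1], there are four latent blocks, independent given $(u,y)$:

- $z_1$, whose law depends only on the domain;
- $z_2$, whose law depends on the domain and the label;
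- $z_3$, whose law depends only on the label;
- $z_4$, whose law is fixed.

Their dimensions are $n_1,\dots,n_4$. We group them as $z_s=(z_1,z_2)\in\mathcal Z_s$ and $z_c=(z_3,z_4)\in\mathcal Z_c$, and allow arbitrary dependence within each group.

A *model* consists of mutually absolutely continuous laws $A_{u,y}$ on $\mathcal Z_s$, mutually absolutely continuous laws $B_y$ on $\mathcal Z_c$, positive target proportions $\pi_y$, and a Borel mixing function $g:\mathcal Z_s\times\mathcal Z_c\to\mathcal X$. All spaces are standard Borel, and $g$ is injective off a null set. The class-conditional laws, the target joint law and the target marginal are

$$P_{u,y}=g_\#(A_{u,y}\otimes B_y),\qquad Q(dx,y)=\pi_yP_{\mathcal T,y}(dx),\qquad P_{\mathcal T}=\sum_y\pi_yP_{\mathcal T,y}.$$

A second model, written with hats, *fits the data* if it has the same $P_{\mathcal T}$ and the same $P_{u,y}$ for all $u\le M$ and all $y$.

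### 2.2 What Can Be Identified about the Target

Expectations are under $P=P_{1,0}$ unless indicated. Under $P$, the groups $z_s$ and $z_c$ are independent. Define

$$a_y=\log\frac{dA_{1,y}}{dA_{1,0}},\qquad b_y=\log\frac{dB_y}{dB_0},\qquad r_y=\pi_y\frac{dA_{\mathcal T,y}}{dA_{1,y}}.$$

Since $a_0=b_0=0$, we regard $a(z_s)$ and $b(z_c)$ as vectors in $\mathbb R^d$. They are the changing and the invariant evidence about the label. The vector $r(z_s)\in(0,\infty)^C$ describes the shift. The data determine the following functions of $x$:

$$R_{u,y}=\log\frac{dP_{u,y}}{dP_{1,y}}\ \ (2\le u\le M),\qquad S_y=\log\frac{dP_{1,y}}{dP},\qquad \rho=\frac{dP_{\mathcal T}}{dP}.$$

The vector $R$ depends only on $z_s$, and is constant if $M=1$. With $\eta_y=Q(y\mid x)$ denoting the target posterior,

$$S=a+b,\qquad \rho=\sum_yr_ye^{S_y},\qquad \eta_y=r_ye^{S_y}/\rho.\tag{1}$$

Put $L=(R,S,\rho)\in\mathbb R^{MC}$.

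**Definition.** A fitted model *recovers the target* if $(L,\hat\eta)$ has the same law as $(L,\eta)$. Equivalently, $(R,S,\hat r)$ has the same law as $(R,S,r)$.

The next result says what recovery gives, and why one cannot ask for more.

**Proposition 1.**

(a) A model that recovers the target has $\hat\pi=\pi$, the true target Bayes risk, and the true target law of $(L,y)$. In particular, it yields the classifier $f^*=\arg\max_y\mathbb E[\eta_y\mid L]$ and its exact target risk.

(b) If $\eta$ is a function of $L$, such a model has $\hat Q=Q$.

(c) Suppose the conditional laws of $x$ given $L$ are atomless, as when $z_4$ has a density. There is a family of fitted models, differing from the truth only in $g$, over which $f^*$ is minimax. Their target joint laws coincide only if $\eta$ is a function of $L$.

(d) Suppose the latent spaces are Euclidean, the densities are smooth and positive, and $n_4\ge1$. If $n_s>MC$, then $z_s$ is not subspace identifiable: precomposing $g$ with a suitable diffeomorphism gives a fitted model in which $z_s$ is not a function of $\hat z_s$.

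The proof is in Appendix A. By (c), a learner who recovers the target matches, in the worst case, an oracle who knows every latent law but not $g$.

## 3 Identifiability of the Target

Let $\beta$ be the law of $b$ under $B_0$. For a measure $\mu$ on $\mathbb R^d$, write $\mu^{[m]}(dt)=e^{m\cdot t}\mu(dt)$. Call $\beta$ *free* if, for every finite $J\subset\mathbb Z^d$ and all compactly supported finite signed measures $\nu_m$,

$$\sum_{m\in J}(\nu_m*\beta)^{[m]}=0\quad\Longrightarrow\quad\nu_m=0\ \text{ for all }m\in J.\tag{2}$$

**Theorem 1 (Minimal change recovers the target).** Let the true model satisfy:

- **A1 (Continuous generation).** $\mathcal Z_s$ is a locally compact separable metric space, $\mathcal Z_c=\mathbb R^{n_c}$, and $g$ is a homeomorphism onto $\mathcal X$. The latent laws have full support, and $a,R,r$ are continuous.
- **A2 (Compact level components).** Every connected component of every level set of $R$ in $\mathcal Z_s$ is compact.
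- **A3 (Free invariant evidence).** $\beta$ is free.

Then every fitted model satisfying A1 has $\hat n_c\le n_c$, and every such model with $\hat n_c=n_c$ recovers the target. If moreover $r$ is constant on each component in A2, the latter models have $\hat Q=Q$.

**Proof sketch.** The level sets of $R$ in $\mathcal X$ are observable. A cohomological argument transfers A2 to the fitted model. Hence $\mathcal X$ splits into pieces that are determined by the changing variables of both models, and on which $a,r,\hat a,\hat r$ are bounded. On each piece we compare the moments of $\rho$ given $S$ and eliminate $\hat\beta$. What remains is a relation of the form (2). Appendices B.1 and B.2 give the proof.

For Euclidean models, $\hat n_s+\hat n_c=n_s+n_c$, so the theorem applies exactly to the fits with the fewest changing variables. The fitted model is not assumed to satisfy A2 or A3.

Applied to the sources within one class, the linear independence condition of [1] makes $R$ an immersion. The components in A2 are then points, and Theorem 1 gives the full target joint law. An immersion needs at least $n_s$ likelihood ratios, whereas a single ratio can have compact level components. If $\mathcal Z_s$ is compact, A2 holds with one source.

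**Theorem 2 (Two generic sources suffice).** Fix any $M\ge2$, any $C\ge2$, and Euclidean blocks of any dimensions with $n_3\ge1$.

(a) If the source laws of $z_s$ are Gaussian, A2 holds whenever, for some class, the covariances in sources 1 and 2 differ by a definite matrix. If $z_3\mid y$ is Gaussian, A3 holds for all means and Lebesgue-almost all precision matrices, full or diagonal.

(b) Give the smooth positive latent densities the topology of locally uniform convergence of log-densities and all their derivatives. Then A2 and A3 hold on a dense $G_\delta$ set of source densities. The same is true within the class of densities with conditionally independent coordinates used in [1].

For these sources, Theorem 1 applies to every homeomorphism $g$, every $\pi$, and all continuous positive target densities of $z_s$.

**Proof sketch.** A nontrivial relation in (2) continues the Laplace transform of $\beta$ meromorphically past the boundary of its domain. For generic Gaussians, a square-root singularity prevents this. Splicing Gaussian tails onto arbitrary densities then gives density in (b). See Appendix B.3.

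Topology can be replaced by a bound on the changing block. In that setting, freeness is exactly the condition needed.

**Theorem 3 (Exact criterion under overlap).** Consider models satisfying:

- **A4 (Conditional overlap).** $|a|+|r|\le\Gamma(R)$ almost surely, for some finite Borel function $\Gamma$.

For any $M\ge1$ and any invariant laws $(B_y)$, the following are equivalent.

1. $\beta$ is free.
2. For every true model with invariant laws $(B_y)$ that satisfies A4, every fitted model satisfying A4 recovers the target.

If $b$ is bounded, or the $B_y$ are Gaussians with a common covariance, then statement 2 fails, and one can have $\hat\pi\ne\pi$.

**Proof sketch.** Sufficiency uses the moment argument of Theorem 1. Conversely, a nontrivial relation in (2) gives a perturbation of the law of $(a,r)$ that leaves the law of $L$ unchanged. See Appendix B.4.

With one source, A4 says that no style gives overwhelming evidence for a class, and that style frequencies grow by a bounded factor. A color that predicts the label with probability $0.999$ in the source may still reverse its meaning in the target.

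Some condition such as A2 or A4 is needed.

**Proposition 2.** For any $M$ and any positive proportions $\pi,\hat\pi$, there are two smooth Euclidean models with these proportions that satisfy A1 and A3, have the same dimensions, and generate the same data.

*Proof.* Take Gaussians $B_y$ on $\mathbb R$ satisfying A3. In both models, use these invariant laws and set $A_{u,y}=B_y$ in all sources. Let $A_{\mathcal T,y}=\sum_k\hat\pi_kB_k$ and $\hat A_{\mathcal T,y}=\sum_k\pi_kB_k$. Let $g$ be the identity of $\mathbb R^2$, and let $\hat g$ exchange the coordinates. Both models give $P_{u,y}=B_y\otimes B_y$ and $P_{\mathcal T}=(\sum\hat\pi_kB_k)\otimes(\sum\pi_kB_k)$. ∎

## 4 An Estimator with a Target Identification Guarantee

The elimination step leads to a replacement for BBSE that uses only the scalar logit $S_1$. Choose a Borel set $G$ with $P(R\in G)>0$ and a constant $\Gamma$ such that $|a_1|\le\Gamma$ on $\{R\in G\}$. If $a_1$ is bounded, $G$ can be the whole space. Define

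$$\varphi_y(\omega)=\mathbb E_{P_{1,y}}[e^{i\omega S_1}\mid R\in G],\qquad \varphi_{\mathcal T}(\omega)=\mathbb E_{P_{\mathcal T}}[e^{i\omega S_1}\mid R\in G].$$

Let $\varphi'_y,\varphi'_{\mathcal T}$ be estimates with error at most $\varepsilon\le1$ on $[-1,1]$. Write $\tilde\mu(s)=\int e^{s\cdot t}\mu(dt)$ for a Laplace transform. Consider the convex program

$$\min_q\ \sup_{|\omega|\le1}\Big|\tilde q_{\mathcal T}(i\omega)\varphi'_{\mathcal T}(\omega)-\sum_y\tilde q_y(i\omega)\varphi'_y(\omega)\Big|.\tag{3}$$

Here $q_{\mathcal T},q_0,\dots,q_d$ are nonnegative measures on $[-C\Gamma,C\Gamma]$ with masses $\|q_{\mathcal T}\|=\sum_y\|q_y\|=1$. The output is $\hat\pi_y=\|q_y\|$. For $\Gamma=0$, this is ordinary matching of score distributions. For $\Gamma>0$, the measures act as filters that absorb the conditional shift.

**Theorem 4 (Stability).** Let $z_3\mid y$ be Gaussian with precision $\Lambda_y$, and put $D_y(\zeta)=\det(\Lambda_y+\zeta(\Lambda_1-\Lambda_0))$. Suppose that $\Lambda_1-\Lambda_0$ is invertible and that $\prod_yD_y$ has simple roots, as holds for almost all full or diagonal precisions. There are $K,\gamma>0$, depending only on the laws of $z_3$, such that every $\varepsilon$-optimal solution of (3) satisfies

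$$\max_y|\hat\pi_y-\pi_y|\le Ke^{K\Gamma}\varepsilon^\gamma+P_{\mathcal T}(R\notin G).$$

In particular, suppose that $a_1$ is bounded. Take $N$ samples from each class of one source and from the target. Take also an independent estimate of $S_1$ with $L^1$ error at most $\varepsilon_0$ under these laws. Then $\hat\pi-\pi=O_p((\varepsilon_0+N^{-1/2})^\gamma)$.

**Proof sketch.** Continue the residual in (3) analytically around a root of $D_y$. Only the term of class $y$ changes sign, and this isolates the error in $\hat\pi_y$. See Appendix C.

For fixed $\Gamma$, the mixing function and the number of changing variables affect this rate only through $\varepsilon_0$.

## 5 Conclusion

Identifying the target does not require identifying the changing subspace. Two generic sources and the minimal change principle determine the target label distribution and the law of $(L,\eta)$ in any latent dimension. They determine the full joint distribution whenever $\eta$ is a function of $L$.

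**Limitation.** Theorem 1 concerns exact fits and uses the global topology of the mixing function. The genericity in Theorem 2(b) is in the sense of Baire category and depends on tails. Theorem 4 needs Gaussian $z_3$ and a known bound $\Gamma$, and its exponent may be small. We report no experiments.

## References

[1] Z. Li, R. Cai, G. Chen, B. Sun, Z. Hao, K. Zhang. Subspace identification for multi-source domain adaptation. arXiv:2310.04723.

[2] L. Kong et al. Partial identifiability for domain adaptation. arXiv:2306.06510.

[3] I. Ng, Y. Li, Z. Li, Y. Zheng, G. Chen, K. Zhang. A general representation-based approach to multi-source domain adaptation. arXiv:2604.23790.

[4] Z. Lipton, Y.-X. Wang, A. Smola. Detecting and correcting for label shift with black box predictors. ICML, 2018.

[5] K. Zhang, B. Schölkopf, K. Muandet, Z. Wang. Domain adaptation under target and conditional shift. ICML, 2013.

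[6] C. Eastwood et al. Spuriosity didn't kill the classifier. arXiv:2307.09933.

[7] M. Gong et al. Domain adaptation with conditional transferable components. ICML, 2016.

[8] R. Tachet des Combes et al. Domain adaptation with conditional distribution matching and generalized label shift. NeurIPS, 2020.

[9] D. Tasche. Sparse joint shift in multinomial classification. arXiv:2303.16971.

[10] S. Shrestha, X. Fu. Content-style learning from unaligned domains. arXiv:2411.03755.

[11] A. Hyvärinen, P. Pajunen. Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks*, 1999.

[12] R. Beran, P. Hall. Estimating coefficient distributions in random coefficient regressions. *Ann. Statist.*, 1992.

[13] G. Xu, H. Liu, L. Tong, T. Kailath. A least-squares approach to blind channel identification. *IEEE Trans. Signal Process.*, 1995.

[14] H. Teicher. Identifiability of finite mixtures. *Ann. Math. Statist.*, 1963.

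[15] V. Rokhlin. On the fundamental ideas of measure theory. *Mat. Sbornik*, 1949.

[16] G. Bredon. *Sheaf Theory*, 2nd ed. Springer, 1997.

[17] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge, 1995.

## Appendix A. Proof of Proposition 1

(a) We have $Q(L\in G,y)=\mathbb E[1_G(L)\rho\eta_y]$, and the Bayes risk is $1-\mathbb E[\rho\max_y\eta_y]$. Both depend only on the law of $(L,\eta)$.

(b) If $\eta=f(L)$ almost surely, equality of laws gives $\hat\eta=f(L)$ almost surely.

(c) We use Rokhlin's theorem [15]: if a Borel map $L$ on a standard probability space has atomless conditional laws, there is a uniform variable $V$, independent of $L$, such that $(L,V)$ is injective off a null set.

Let $\tau_\vartheta$ fix $L$ and send $V$ to $V+\vartheta\bmod1$. Every observed law has a $P$-density that is a function of $L$, so the mixing function $\tau_\vartheta\circ g$ fits the data. Let $Q_\vartheta$ be the resulting target law. The risk of $f^*$ is the same under every $Q_\vartheta$.

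The average $\bar Q=\int_0^1Q_\vartheta\,d\vartheta$ has posterior $\mathbb E[\eta\mid L]$. Thus $f^*$ minimizes the average risk, and so it is minimax. If all $Q_\vartheta$ coincide, then $Q=\bar Q$ and $\eta=\mathbb E[\eta\mid L]$.

(d) View $L$ as a smooth function of $z$, and pick a point near which it has constant rank. There, $\ker dL$ contains a $z_4$-direction and, since $n_s>MC$, a $z_s$-direction. Choose coordinates $(\ell,v)$ centered at the point so that $L$ depends only on $\ell$ and these two directions are the $v_1$ and $v_2$ axes. Replace $v_1$ by the integral of the latent density from $0$ to $v_1$. This turns $A_{1,0}\otimes B_0$ into Lebesgue measure and keeps the axes at the origin.

Rotate $(v_1,v_2)$ by a smooth function of $|\ell|^2+|v|^2$ that equals $\pi/2$ near the origin and vanishes outside a small ball. This diffeomorphism $\tau$ preserves the measure and $L$, so $g\circ\tau$ fits the data. It sends a $z_4$-direction to a $z_s$-direction, so $z_s$ depends on $\hat z_4$. ∎

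## Appendix B. Proofs of the Identification Results

We use two facts throughout. Let $\nu$ be a compactly supported finite signed measure. First, $(\nu*\mu)^{[m]}=\nu^{[m]}*\mu^{[m]}$ for every locally finite $\mu$. Second, if $\nu\ne0$, convolution with $\nu$ is injective on finite signed measures. Indeed, the Fourier transform of $\nu$ is entire, and hence nonzero on a dense subset of $\mathbb R^d$.

### B.1 The Moment Argument

**Lemma 1.** Let $\beta$ be free, and consider any fitted model. Let $E\subset\mathcal X$ be a Borel set whose indicator is almost surely both a function of $z_s$ and a function of $\hat z_s$. If $a,r,\hat a,\hat r$ are bounded on $E$, then $(S,r)$ and $(S,\hat r)$ have the same law under $P|_E$.

*Proof.* Assume $P(E)>0$. For $j=(j_0,\dots,j_d)\in\mathbb N^C$, write $r^j=\prod_yr_y^{j_y}$ and $\bar j=(j_1,\dots,j_d)$. Define finite measures on $\mathbb R^d$ by

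$$\alpha_j(\cdot)=\mathbb E[1_Er^j;\,a\in\cdot\,],\qquad \mu_j(\cdot)=\mathbb E[1_Er^j;\,S\in\cdot\,],$$

and likewise with hats. The measures $\alpha_j,\hat\alpha_j$ have compact support. Independence of the two latent groups gives $\mu_j=\alpha_j*\beta$ and $\hat\mu_j=\hat\alpha_j*\hat\beta$.

*Step 1: eliminating $\hat\beta$.* For $j=0$ we have $\alpha_0*\beta=\mu_0=\hat\mu_0=\hat\alpha_0*\hat\beta$. Therefore

$$\hat\alpha_0*(\mu_j-\hat\mu_j)=\sigma_j*\beta,\qquad \sigma_j:=\hat\alpha_0*\alpha_j-\hat\alpha_j*\alpha_0,\tag{4}$$

and $\sigma_j$ has compact support.

*Step 2: comparing moments.* Fix $k\ge1$. Expand the locally finite measure $\mathbb E[1_E\rho^k;\,S\in\cdot\,]$ by (1) in each model. Subtracting gives

$$\sum_{|j|=k}\binom kj(\mu_j-\hat\mu_j)^{[\bar j]}=0.\tag{5}$$

Let $\omega$ be the convolution of the measures $\hat\alpha_0^{[\bar i]}$ over all $|i|=k$. For each $j$ we have $\omega=(\omega_j*\hat\alpha_0)^{[\bar j]}$, where $\omega_j$ is the convolution of the $\hat\alpha_0^{[\bar i-\bar j]}$ over $i\ne j$. Each $\omega_j$ is nonzero, nonnegative and compactly supported. Convolving (5) with $\omega$ and using (4), we obtain

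$$\sum_{|j|=k}\binom kj(\omega_j*\sigma_j*\beta)^{[\bar j]}=0.$$

*Step 3: applying freeness.* The vectors $\bar j$ with $|j|=k$ are distinct. By (2), $\omega_j*\sigma_j=0$, so $\sigma_j=0$. By (4), $\mu_j=\hat\mu_j$. This holds for all $j$. Since $r$ and $\hat r$ are bounded on $E$, these moments determine the joint laws. ∎

### B.2 Proof of Theorem 1

**Lemma 2.** Let $F,\hat F$ be locally compact Hausdorff spaces, with $F$ compact and nonempty. Suppose $F\times\mathbb R^k$ is homeomorphic to $\hat F\times\mathbb R^{\hat k}$. Then $\hat k\le k$, and $\hat F$ is compact if $\hat k=k$.

*Proof.* We use compactly supported sheaf cohomology with coefficients in $\mathbb Z/2$ [16]. For a locally compact Hausdorff space $Y$, the Künneth formula gives $\mathrm H_c^i(Y\times\mathbb R^k)\cong\mathrm H_c^{i-k}(Y)$, compatibly with restriction to closed subsets of $Y$. Groups of negative degree vanish, and $\mathrm H_c^0(Y)$ consists of the indicators of compact open sets.

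Let $c\in\mathrm H_c^k(F\times\mathbb R^k)$ correspond to $1_F$. Since $c\ne0$, we get $\mathrm H_c^{k-\hat k}(\hat F)\ne0$, and so $\hat k\le k$.

If $\hat k=k$, the homeomorphism carries $c$ to the class of $1_N$ for a compact open $N\subset\hat F$. The preimage of $(\hat F\setminus N)\times\mathbb R^k$ is closed and open. As $\mathbb R^k$ is connected, it equals $U\times\mathbb R^k$ with $U$ closed and open in $F$. The restriction of $c$ to this set is zero, and it also corresponds to $1_U$. Hence $U$ is empty and $\hat F=N$. ∎

Call a set *saturated* if it is a union of connected components of level sets of $R$.

**Lemma 3.** Under A1 and A2, every point of $\mathcal Z_s$ has a saturated, relatively compact, open neighborhood.

*Proof.* Let $Y$ be the level set through the point. By the Šura-Bura theorem, a compact component of a locally compact Hausdorff space lies in a compact open subset. So the point lies in a compact set $N$ that is open in $Y$. Choose an open $O\supset N$ whose closure is compact and misses the closed set $Y\setminus N$. Then $\partial O$ misses $Y$.

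The set $O'=O\setminus R^{-1}(R(\partial O))$ is open, is relatively compact, and contains the point. A level component that meets $O'$ misses $\partial O$, so it stays in $O'$. ∎

*Proof of Theorem 1.* The two models give continuous versions of the same function $R$ on $\mathcal X$. They agree everywhere because $P$ has full support. Each level component in $\mathcal X$ therefore has the form

$$g(F\times\mathbb R^{n_c})=\hat g(\hat F\times\mathbb R^{\hat n_c}),\tag{6}$$

where $F$ and $\hat F$ are level components in $\mathcal Z_s$ and $\hat{\mathcal Z}_s$. These are closed, hence locally compact. Lemma 2 gives $\hat n_c\le n_c$. It also shows that the fitted model satisfies A2 when $\hat n_c=n_c$, which we now assume.

Apply Lemma 3 in both models and intersect the corresponding subsets of $\mathcal X$. Every point of $\mathcal X$ then has a saturated open neighborhood on which $a,r,\hat a,\hat r$ are bounded. Countably many of these cover $\mathcal X$. Taking successive differences gives a partition into saturated Borel sets $E_1,E_2,\dots$ with the same property.

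By (6), a saturated Borel set is determined by $z_s$ and also by $\hat z_s$. So Lemma 1 applies to $E_n\cap\{R\in G\}$ for every Borel $G$. Summing over $n$ shows that $(R,S,r)$ and $(R,S,\hat r)$ have the same law.

If $r$ is constant on level components, then $E_n\cap\{r\in G\}$ is saturated too. Lemma 1 shows that $\hat r\in G$ almost surely on this set. Letting $G$ run through a countable base gives $\hat r=r$ almost surely, and so $\hat Q=Q$. ∎

### B.3 Proof of Theorem 2

Let $H=\tilde\beta$, and let $D\subset\mathbb R^d$ be the interior of the set where $H$ is finite.

**Lemma 4.** The law $\beta$ is free if there are $s^*\in\partial D$ and a vector $\theta$ with rationally independent entries such that:

1. if $\theta\cdot m<0$, then $s^*+\epsilon m\in D$ for all small $\epsilon>0$;
2. on no complex ball around $s^*$ are there holomorphic $f\not\equiv0$ and $h$ with $fH=h$ on the part of $D$ in the ball.

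*Proof.* Suppose the sum in (2) vanishes, with $J$ nonempty and all $\nu_m\ne0$. The function $m\mapsto\theta\cdot m$ has a unique maximizer on $J$. After tilting the relation, we may assume that this maximizer is $0$.

Put $\lambda=\sum_m|\nu_m|*\beta$, whose Laplace transform is finite on $D$. Each $\nu_m*\beta$ has a $\lambda$-density bounded by $1$ in absolute value. So for $0<\epsilon\le1$ the relation gives

$$\Big|\frac{d(\nu_0*\beta)}{d\lambda}(t)\Big|\le\min\Big(1,\sum_{m\ne0}e^{m\cdot t}\Big)\le\sum_{m\ne0}e^{\epsilon m\cdot t}.$$

By condition 1, we can fix $\epsilon$ so that $s+\epsilon m\in D$ for all $m\in J\setminus\{0\}$ and all $s$ near $s^*$. The Laplace transform $h$ of $\nu_0*\beta$ therefore converges absolutely, and is holomorphic, near $s^*$. On $D$ it equals $\tilde\nu_0H$. This contradicts condition 2. ∎

*Proof of (a).* A definite difference of covariances makes $R_{2,y}$ a quadratic function with definite leading part. This gives A2.

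For A3, note that $z_4$ does not affect $\beta$. Put $\Lambda(s)=\Lambda_0+\sum_{y\ge1}s_y(\Lambda_y-\Lambda_0)$ and $\Delta(s)=\det\Lambda(s)$. With $p_y$ the density of $z_3\mid y$, Gaussian integration gives $D=\{s:\Lambda(s)\succ0\}$ and

$$H(s)=\int p_0^{\,1-\sum_ys_y}\prod_{y\ge1}p_y^{s_y}=\Delta(s)^{-1/2}\exp\big(\psi(s)/\Delta(s)\big),\tag{7}$$

where $\psi$ is a polynomial.

For almost every $(\Lambda_0,\Lambda_1)$, the polynomial $\Delta(s_1,0,\dots,0)$ has $n_3$ simple real roots. Let $s^*$ be the point on this axis given by a root nearest $0$. Then $\Lambda(s^*)\succeq0$, and its kernel is spanned by one unit vector $v$.

Set $\theta_y=v^\top(\Lambda_0-\Lambda_y)v$. We have $\theta_1=v^\top\Lambda_0v/s_1^*\ne0$. For $y\ge2$, the entry $\theta_y$ is a nonconstant affine function of $\Lambda_y$. By Fubini's theorem, the entries of $\theta$ are rationally independent for almost all precisions, full or diagonal.

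Near $s^*$ we have $D=\{\Delta>0\}$, and $\nabla\Delta(s^*)$ is a negative multiple of $\theta$. This gives condition 1.

For condition 2, use $(\Delta,s_2,\dots,s_d)$ as local coordinates and suppose $fH=h$. Fix real $s_2,\dots,s_d$ and continue this identity once around $\Delta=0$. By (7), $H$ changes sign, while $f$ and $h$ do not. So $f$ vanishes on all these slices, and hence identically. Lemma 4 now gives A3.

*Proof of (b).* Call each block a *factor*. In the conditionally independent class, call each coordinate a factor instead. The normalized log-densities of a factor form a $G_\delta$ subset of the Fréchet space $C^\infty$, because $f\mapsto\int e^f$ is lower semicontinuous. The parameter space is thus Polish. By Scheffé's lemma, convergence in it implies $L^1$ convergence of densities.

*Density.* Replace each factor density $p$ by the normalization of $\chi p+(1-\chi)\phi$. Here $\phi$ is Gaussian, and $\chi$ is a smooth compactly supported cutoff equal to $1$ on a large ball. These densities converge to $p$ as the ball grows.

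For the factors of $z_s$, give $\phi$ covariance $I$ in source 1 and $2I$ in source 2. Then $R_{2,0}\to+\infty$ at infinity.

For the factors of $z_3$, use diagonal Gaussians as in (a). The new $H$ is a product over factors. Each term is the Gaussian transform plus an entire function, multiplied by the exponential of an affine function. The domain $D$ is unchanged. Exactly one term is singular at $s^*$, and the others are holomorphic and nonzero there. Both conditions of Lemma 4 persist, so $\beta$ is free.

*A2 is generic.* Let $U_N$ consist of the parameters for which some bounded open $O\supset\{|z_s|\le N\}$ has $R_{2,0}>N$ on $\partial O$. This set is open, and it is dense by the construction above. Take parameters in $\bigcap_NU_N$, a point $z_s$, and $N>\max(|z_s|,R_{2,0}(z_s))$. The level component of $z_s$ cannot cross $\partial O$, so it is compact.

*A3 is generic.* Convolve a nontrivial relation in (2) with a smooth bump $\kappa$. This replaces $\nu_m$ by the smooth measure $\kappa^{[-m]}*\nu_m$ and keeps the relation nontrivial. The non-free parameters are therefore the union over $N$ of sets $V_N$, defined by the existence of a relation in which:

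- $J=\mathbb Z^d\cap[-N,N]^d$;
- the $\nu_m$ have $N$-Lipschitz densities supported in $\{|t|\le N\}$;
- the largest supremum norm of these densities is $1$.

Convergence of parameters implies weak convergence of $\beta$. By Arzelà–Ascoli, the densities of the $\nu_m$ converge uniformly along a subsequence, and the relation passes to the limit pointwise. So each $V_N$ is closed, and the free parameters form a dense $G_\delta$. Baire's theorem completes the proof. ∎

### B.4 Proof of Theorem 3

*Sufficiency.* Apply Lemma 1 to the sets $\{R\in G,\ n-1\le\max(\Gamma,\hat\Gamma)(R)<n\}$ and sum over $n\ge1$.

*Necessity.* Take a nontrivial relation in (2). After tilting, we may assume $J\subset\mathbb N^d$. Choose $k\ge1$ large enough that each $m\in J$ equals $\bar j$ for some $j\in\mathbb N^C$ with $|j|=k$. The relation then reads $\sum_{|j|=k}(\nu_j*\beta)^{[\bar j]}=0$.

Let $\kappa$ be a smooth probability density with compact support in $(0,\infty)^C$. Define the signed measure

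$$\Xi(da,dr)=\sum_{|j|=k}\nu_j(da)\,\partial^j\kappa(r)\,dr.$$

Its $a$-marginal is zero. For a smooth compactly supported function $\phi(S,\rho)$, integration by parts gives

$$\int\phi\Big(S,\sum_yr_ye^{S_y}\Big)\partial^j\kappa(r)\,dr=e^{\bar j\cdot S}\,\Psi(S),$$

where $\Psi(S)=(-1)^k\int(\partial_\rho^k\phi)(S,\sum_yr_ye^{S_y})\kappa(r)\,dr$ does not depend on $j$. By the relation, the image of $\Xi\otimes\beta$ under $(a,r,b)\mapsto(S,\rho)$ is zero.

For small $\epsilon>0$, set

$$A=\epsilon|\Xi|+(1-\epsilon\|\Xi\|)\,\delta_{(a^*,r^*)},\qquad \hat A=A+\epsilon\,\Xi.$$

Choose $a^*$ so that $\int e^{a_y}dA=1$ for all $y$. Then choose $r^*\in(0,\infty)^C$ so that $\sum_y\int r_ye^{a_y}dA=1$. Both $A$ and $\hat A$ are compactly supported probability measures, and they induce the same law of $(S,\rho)$. The two normalizations say that $\mathbb Ee^{S_y}=\mathbb E\rho=1$, so they hold for $\hat A$ as well.

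Define a model with $z_s=(a,r)$ by $A_{u,y}=e^{a_y}A$ in every source and $\pi_yA_{\mathcal T,y}=r_ye^{a_y}A$. Define a second model from $\hat A$ in the same way, with the same $B_y$. Both satisfy A4.

Append an independent uniform coordinate to $z_s$ in each model. Rokhlin's theorem (Appendix A) then supplies mixing functions of the form $(S,\rho,V)$, with $V$ uniform and independent of $(S,\rho)$ under the reference law. The two models have the same $P$, the same $P_{u,y}=e^{S_y}P$, and the same $P_{\mathcal T}=\rho P$. However, in the notation of Lemma 1 with $E=\mathcal X$,

$$\hat\mu_j-\mu_j=\epsilon(-1)^kj!\;\nu_j*\beta\qquad(|j|=k).$$

This is nonzero for some $j$, so the second model does not recover the target.

*The two special cases.* Let $e_1$ be the first basis vector of $\mathbb R^d$. In both cases there is a relation $\nu*\beta+(\nu'*\beta)^{[e_1]}=0$ in which $\nu$ is a probability measure.

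- If $b$ is bounded, take $\nu=\beta^{[e_1]}$ and $\nu'=-\beta^{[-e_1]}$.
- With a common covariance, $\beta$ is Gaussian and $\beta^{[e_1]}=\delta_v*\beta$ for some $v$. Take $\nu=\delta_v$ and $\nu'=-\delta_0$.

The construction with $k=1$ gives $\hat\pi_0-\pi_0=\epsilon\int r_0\,d\Xi=-\epsilon$. ∎

## Appendix C. Proof of Theorem 4

The hypothesis on the precisions is the nonvanishing of a polynomial. It holds for $\Lambda_y=\operatorname{diag}(Ci+y)_{i=1}^{n_3}$, so it holds almost everywhere in both families.

*Step 1: the residual is small.* Let $\pi_y^G=Q(y\mid R\in G)$ and $H_y(\zeta)=\int e^{\zeta b_1}dB_y$. Let $\lambda_y$ and $\lambda_y^{\mathcal T}$ be the laws of $a_1$ given $R\in G$ under $A_{1,y}$ and $A_{\mathcal T,y}$. They are supported in $[-\Gamma,\Gamma]$. At $\zeta=i\omega$, independence gives

$$\varphi_y=\tilde\lambda_yH_y,\qquad \varphi_{\mathcal T}=\sum_y\pi_y^G\tilde\lambda_y^{\mathcal T}H_y.$$

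With exact inputs, the residual in (3) is therefore

$$\Phi=\sum_yf_yH_y,\qquad f_y=\pi_y^G\tilde\lambda_y^{\mathcal T}\tilde q_{\mathcal T}-\tilde\lambda_y\tilde q_y.$$

It vanishes at the feasible point $\tilde q_{\mathcal T}=\prod_y\tilde\lambda_y$, $\tilde q_y=\pi_y^G\tilde\lambda_y^{\mathcal T}\prod_{k\ne y}\tilde\lambda_k$. Using estimated inputs changes any feasible residual by at most $2\varepsilon$. So an $\varepsilon$-optimal solution has $|\Phi|\le5\varepsilon$ on the segment $I=[-i,i]$. Each $f_y$ is entire, with

$$|f_y(\zeta)|\le2e^{(C+1)\Gamma|\zeta|},\qquad f_y(0)=\pi_y^G-\hat\pi_y.$$

*Step 2: isolating one class.* As in (7), $H_y=D_y^{-1/2}\exp(\psi_y/D_y)$ for a polynomial $\psi_y$, and $H_y(0)=1$. The set $Z$ of roots of $\prod_yD_y$ has at least two points, all real and nonzero. The function $\Phi$ extends holomorphically to the universal cover of $\mathbb C\setminus Z$, which is a disc. Lift $I$ through a base point $o$ above $0$.

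Take a loop at $0$ with winding number $1$ about one root of $D_y$ and $0$ about all other points of $Z$. Let $o_y$ be the endpoint of its lift. The loop reverses the sign of $H_y$ and fixes every other $H_k$. Hence

$$\Phi(o)-\Phi(o_y)=2(\pi_y^G-\hat\pi_y).\tag{8}$$

*Step 3: propagating smallness.* Fix a relatively compact subdisc $\Omega$ of the cover that contains the lifted $I$ and all $o_y$. On $\Omega$ we have $|\Phi|\le Ke^{K\Gamma}$, with $K\ge5$ depending only on the laws of $z_3$.

We use the two-constants theorem [17]. If a holomorphic function is bounded by $m_2$ on a disc, and by $m_1\le m_2$ on a nondegenerate compact arc inside it, then at a point $w$ it is bounded by $m_1^\gamma m_2^{1-\gamma}$. The exponent $\gamma>0$ depends only on the disc, the arc and $w$.

Apply this at each $o_y$ and take the smallest exponent. By (8), $|\hat\pi_y-\pi_y^G|\le Ke^{K\Gamma}\varepsilon^\gamma$. Since $|\pi_y^G-\pi_y|\le P_{\mathcal T}(R\notin G)$, the stated bound follows.

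*Step 4: sampling.* Let $W$ be the difference between an empirical and a true characteristic function of $S_1$. Since $W(0)=0$,

$$\mathbb E\sup_{[-1,1]}|W|\le\int_{-1}^1\mathbb E|W'|\le2\sqrt{\mathbb ES_1^2/N},$$

where expectations are under the sampled law. The second moment is bounded in terms of $\Gamma$ and the laws of $z_3$. Replacing $S_1$ by its estimate adds at most $\varepsilon_0$ in expectation. Thus $\varepsilon=O_p(\varepsilon_0+N^{-1/2})$. ∎

## Appendix D. Related Works

### D.1 Domain Adaptation

Zhang et al. [5] handle simultaneous target and conditional shift for location-scale changes. Gong et al. [7] and Tachet des Combes et al. [8] reduce the problem to target shift on a conditionally invariant representation. Sparse joint shift [9] confines the change to a subset of the observed features.

The closest result is due to Eastwood et al. [6]. They recover the target posterior from stable and unstable features that are independent given the label, once those features have been extracted. Our results apply when extraction is impossible, as in Proposition 1(d).

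### D.2 Identification

The four-block process and the notion of subspace identification come from [1], which builds on [2]. Ng et al. [3] allow dependent latent variables and latent causes of the label. We do not treat the latter.

Block identification in [1, 2, 10] uses a domain variability condition, and [10] needs only two domains. In the form stated in [1], the condition requires every non-null event not determined by $z_4$ to vary in probability with $(u,y)$. We cannot rely on it, because it fails whenever $z_4$ has a density. If $P(z_4\in U)=1/2$, the event that exactly one of $z_4\in U$ and $z_s\in U'$ occurs has probability $1/2$ for all $(u,y)$ and all $U'$.

Several of our tools have classical antecedents. The measure-preserving maps in Proposition 1 follow Hyvärinen and Pajunen [11]. Moment identification of random coefficients appears in Beran and Hall [12], with coefficients independent of the regressors; here $r$ and $S$ are dependent. The cross-convolution in (3) and (4) resembles the cross-relation method of blind channel identification [13]. Isolating a dominant term at the edge of a transform's domain, as in Lemma 4, goes back to Teicher [14].
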